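# Existence of Powerset Bipartite Causal Models from Two-view Intersections under Contractibility Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Several identifiability theories in disentangled representation learning assume that the observed variables are assembled from independent latent variables, each shared by a subset of views. Little is known about when such a powerset bipartite model exists. In this paper, we ask whether its existence can be decided from two-view models alone. For discrete data the answer is no, because of XOR. We prove that for smooth data with Euclidean latent spaces the answer is yes: if any two groups of views split into independent shared and private parts, then all views split simultaneously. More precisely, for $n$ smooth views with contractible conditional supports, $2^n-n-1$ two-view conditions suffice, and this number is optimal. The same conditions characterize the data that admit a least model. The proof shows that any XOR-type obstruction must be compact, and that contractibility excludes compact obstructions.

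## 1 Introduction

Disentangled representation learning seeks the latent variables behind a set of observed variables. Independence alone does not determine them (Hyvärinen & Pajunen, 1999), so identifiability theories add structure. A common choice is to observe several views and to separate the information they share from the information private to each.

Early works treat two views, each an invertible function of a shared and a private variable (von Kügelgen et al., 2021; Lyu et al., 2022). The paper *Latent Variable Identifiability in Nonlinear Causal Models with Single-domain Data under Minimality Condition*, cited below as LVI, considers $n$ views on a *powerset bipartite graph* (PBG), with one independent latent variable for each nonempty subset of views. It defines the *intersection* $x\sqcap y$ as the minimal shared variable of a two-view model. It then observes that concatenations of independent variables always have intersections, and uses repeated intersections to recover a PBG model that is assumed to exist.

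This suggests a converse question. **If all groups of observed variables have well-defined intersections, must they be concatenations of independent latent variables, up to invertible maps?**

In general they need not be. Let $v_1,v_2$ be independent fair bits and $v_3=v_1\oplus v_2$. Any two groups of these variables are independent or nested, so all intersections exist. Yet $v_3$ shares nothing with $v_1$, nothing with $v_2$, and everything with the pair. Addition of uniform angles gives a smooth example of the same kind.

In this paper, we show that this failure is impossible with Euclidean latent spaces, for any number of views and any dimensions. The starting point is elementary. Suppose that $u=F(x,y)$, with $F$ continuous, is independent of $x$ and independent of $y$. Choose compact sets carrying $2/3$ of the mass of $x$ and of $y$. Given $u$, both variables lie in these sets with probability at least $1/3$, so $u$ is confined to a compact set. When the views also share information in other ways, this argument produces a bundle with compact fibers, which we exclude topologically. Our main contributions are:

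- We prove that intersection distributes over concatenation for smooth variables with contractible conditional supports (Thm. 1).
- We prove that one two-view condition per subset of views is necessary and sufficient for a PBG model with invertible views, and also for a least PBG model (Thm. 2).
- We show by counterexamples that no subset can be skipped, and that contractibility cannot be weakened to any finite degree of connectivity (Section 6).

## 2 Related Works

**Multi-view identifiability.** Yao et al. (2024) identify the blocks shared by any number of invertible views and give rules for intersecting them. Zheng et al. (2026) study intersections and complements of latent blocks under a sparsity constraint. Kong et al. (2023) and LVI require only the joint map to be invertible. All these works assume a joint latent model and study its uniqueness. To our knowledge, none derives its existence from two-view conditions.

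**Common information and secret sharing.** Our two-view condition is conditional independence given the common part of Gács & Körner (1973). Karakasis & Saad (2026) survey its links to representation learning. XOR is the simplest perfect secret sharing scheme. Chor & Kushilevitz (1993) showed that perfect schemes are impossible over countably infinite domains, but possible over the reals by addition modulo 1. Our compactness step is a continuous relative of their impossibility result, and of the fact that a locally compact group with finite Haar measure is compact.

**Commuting partitions.** The two-view condition also says that two conditional expectations commute (see Yan, 1999). For Gaussian data, simultaneous diagonalization of the commuting projections gives the latent variables. In general it gives only orthogonal subspaces of functions. In experimental design, Speed & Bailey (1982) obtain product coordinates from commuting uniform partitions of a finite set, provided their lattice is distributive. The last step of our construction follows that pattern. What is new here is that distributivity is a conclusion.

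**Fibrations.** Borel & Serre (1950) proved that a Euclidean space cannot be fibered by compact fibers other than points. We use their argument, together with results of Meigniez (2002) on submersions.

## 3 Preliminary

We observe $v=(v_1,\dots,v_n)$ with $n\ge2$, where each view $v_j$ takes values in a manifold. For nonempty $A\subseteq[n]$, the *group* $v_A=(v_j)_{j\in A}$ has support $\mathcal V_A$, a closed subset of the product of these manifolds. We use almost sure versions of the notions in LVI.

**Definition 3.1** (*Subvariable, join and meet*). *We write $x\preceq y$ if $x$ is almost surely a measurable function of $y$, and $x\sim y$ if also $y\preceq x$. The join $x\vee y$ is the concatenation $(x,y)$. The meet $x\wedge y$ is the largest common subvariable, which generates the intersection of the two completed $\sigma$-algebras.*

**Definition 3.2** (*PBG-SCM*). *A PBG structural causal model of $v$ is a family of mutually independent, possibly constant variables $(s_A)_{\emptyset\ne A\subseteq[n]}$ such that*

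$$\bigvee_A s_A\sim v\quad\text{and}\quad v_j\preceq s_{\supseteq\{j\}}\ \text{ for all }j,\qquad\text{where } s_{\supseteq A}=\bigvee_{B\supseteq A}s_B .$$

*It is view-wise invertible if $v_j\sim s_{\supseteq\{j\}}$ for all $j$. It is least if $s_{\supseteq A}\preceq s'_{\supseteq A}$ for all $A$ and every PBG-SCM $s'$ of $v$.*

We write $v=g(s)$ and $v_j=g_j(s_{\supseteq\{j\}})$ for the generation functions. A model of two variables is a *basis model*, with latent variables $(s_1,z,s_2)$.

For the next definition, let $M$ be a manifold carrying a smooth positive probability density.

**Definition 3.3** (*Regular variable and regular pair*). *A regular variable is a surjective submersion $x:M\to\mathcal X$ with contractible fibers, such that integration over the fibers gives a finite smooth density on $\mathcal X$. Two regular variables form a regular pair if the range $\mathcal J_{xy}$ of $(x,y)$ is a closed submanifold of $\mathcal X\times\mathcal Y$, and $(x,y):M\to\mathcal J_{xy}$ is regular.*

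A variable equivalent to a regular one is also called regular. We always use its regular representative, which is unique up to a diffeomorphism by Lemma A.1.

**Notations.** Smooth means $C^\infty$. Manifolds are Hausdorff, second countable and without boundary, and submanifolds are embedded. The range of a variable is denoted by the matching calligraphic letter. We set $\dim\mathcal V_\emptyset=0$.

## 4 Intersection of Two Variables

We first determine when an intersection is well defined. Theorem 1 of LVI asserts that minimal shared variables are always unique. This needs a further hypothesis, as in the classical theory of splitting subspaces (Lindquist & Picci, 2015).

To see this, let $x,y$ be standard jointly Gaussian variables with correlation $\rho\in(0,1)$. Then $z=x$ and $s_2=y-\rho x$ give a basis model. It is minimal, since any $z'\preceq x$ with $x\perp y\mid z'$ determines $\mathbb E[y\mid x]=\rho x$. By symmetry $z=y$ is also minimal. Appending independent noise to each view makes both private variables nonconstant and preserves the example. Our proofs do not use the theorems of LVI.

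**Definition 4.1** (*Exact pair*). *The pair $(x,y)$ is exact if $x\perp y\mid x\wedge y$.*

**Proposition 4.1** (*Well-defined intersection*). *For a regular pair $(x,y)$, the following are equivalent.*

1. *The shared variable of some basis model is a subvariable of the shared variable of every basis model.*
2. *The pair is exact.*
3. *There is a view-wise invertible basis model.*

*The shared variable in 1 and 3 is then $x\wedge y$.*

We therefore regard $x\sqcap y$ as well defined when the pair is exact. The proof is in Appendix A.4.

## 5 Existence of Latent Variables in PBG-SCMs

We treat three variables first, and then any number of views.

### 5.1 Results for three variables

**Assumption 1** (*Conditions for three variables*).

> i [Regularity] *The pairs $(x,y)$, $(x,w)$, $(y,w)$ and $(x\vee y,w)$ are regular.*
>
> ii [Exactness] *These four pairs are exact.*

**Theorem 1** (*Distributivity of intersection*). *Under Assumption 1,*

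$$w\wedge(x\vee y)\ \sim\ (w\wedge x)\vee(w\wedge y). \tag{1}$$

*Moreover, $(w\wedge x,\,w\wedge y)$ is a closed embedding of the range of $w\wedge(x\vee y)$.*

**Remark.** The theorem says that whatever $w$ shares with the pair is determined by what it shares with the two members. Write $u$ for the left side of Eq. 1, $a=w\wedge x$ and $b=w\wedge y$. The argument of Section 1 shows that $u$ ranges over a compact set once $a$ and $b$ are fixed. We then show that these compact sets are the fibers of a bundle, whose total space is a contractible level set of $a$. They must therefore be points. The proof is in Appendix A.3.

### 5.2 Results for general model

**Assumption 2** (*Conditions for general model*).

> i [Smoothness] *Every $\mathcal V_A$ is a submanifold, and $v$ has a smooth positive density on $M=\mathcal V_{[n]}$. Every projection $M\to\mathcal V_A$ is a surjective submersion, and integration over its fibers gives a finite smooth density.*
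>
> ii [Contractibility] *$M$ and all fibers of these projections are contractible.*

This assumption does not presuppose any latent structure. For example, it holds whenever $v_j=f_j(L_j\epsilon)$, where $\epsilon$ has a positive Schwartz density, the $L_j$ are linear, and the $f_j$ are diffeomorphisms.

**Theorem 2** (*General model existence*). *Under Assumption 2, the following are equivalent.*

- *(a) Every $K\subseteq[n]$ with $|K|\ge2$ has at least one split $K=A\sqcup B$ into nonempty sets for which $(v_A,v_B)$ is exact.*
- *(b) Every pair of groups is exact.*
- *(c) There is a view-wise invertible PBG-SCM.*
- *(d) There is a least PBG-SCM.*

*When they hold, the least models are exactly the view-wise invertible ones. In all of them $s_{\supseteq A}\sim\bigwedge_{j\in A}v_j$, and this variable is regular. Furthermore, the integers*

$$d_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\big(\dim M-\dim\mathcal V_{[n]\setminus B}\big) \tag{2}$$

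*are nonnegative, and the following hold.*

1. *The $s_A$ can be chosen standard Gaussian in $\mathbb R^{d_A}$, with $g$ and every $g_j$ a diffeomorphism between open sets of probability one.*
2. *Let the $\epsilon_A$ be standard Gaussian in $\mathbb R^2$, independent of each other and of $v$. The padded views $\tilde v_j=(v_j,(\epsilon_A)_{A\ni j})$ have a PBG-SCM with standard Gaussian latent variables in $\mathbb R^{d_A+2}$, in which $g$ and every $g_j$ is a global diffeomorphism onto the corresponding support.*

**Sketch of proof.** There are three steps. First, Thm. 1 and the rules of conditional independence transfer exactness from one split of $K$ to all splits. Second, an induction using Thm. 1 shows that the views generate a distributive lattice of regular variables. Third, we take $s_A$ to be the part of $\bigwedge_{j\in A}v_j$ that is independent of everything shared by larger sets. Details are in Appendix A.5.

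**Remark.** Conclusion 2 in turn implies Assumption 2 and (b). Indeed, padding only multiplies supports and fibers by Euclidean spaces and densities by Gaussian factors, and it does not change conditional expectations of functions of $v$. Thus Assumption 2 and (a) characterize the laws that are, after padding, generated from Gaussian latent variables by diffeomorphic views. Eq. 2 gives the latent dimensions in terms of the data.

Uniqueness concerns the blocks $s_{\supseteq A}$. A single Gaussian $s_A$ may still be rotated by a function of the variables $s_B$ with $B\supsetneq A$.

When the two-view models are given explicitly, no separate regularity assumption is needed.

**Corollary 5.1** (*Gluing of two-view models*). *Suppose that, for any two disjoint groups, $(v_A,v_B)$ has the law of $(g_1(z,s_1),g_2(z,s_2))$. Here $s_1,z,s_2$ are independent, with smooth positive densities on Euclidean spaces of dimension at least zero, and $g_1,g_2$ are smooth embeddings with images $\mathcal V_A,\mathcal V_B$. The models for different pairs need not be related. Then (a)–(d) and all conclusions of Thm. 2 hold.*

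## 6 Counterexamples

In this section, we remove the conditions one at a time. A view-wise invertible PBG-SCM makes all pairs of groups exact and satisfies Eq. 1, so violating either property excludes it.

### 6.1 Number of two-view conditions

**Proposition 6.1** (*Every subset is needed*). *For each $K\subseteq[n]$ with $|K|\ge2$, there are data satisfying Assumption 2 for which (c) fails, although $(v_A,v_B)$ is exact whenever $A\cup B\ne K$. Hence any list of pairs of groups whose exactness implies (c) has at least $2^n-n-1$ entries.*

**Proof.** Let $\varphi$ be the standard Gaussian density, and give $w=(w_j)_{j\in K}$ the density

$$\Big(1+\tfrac12\prod_{j\in K}\sin w_j\Big)\prod_{j\in K}\varphi(w_j).$$

Put $v_j=w_j$ for $j\in K$, and $v_j=w$ otherwise. Assumption 2 holds because the views are linear in $w$.

If $A\cup B\subsetneq K$, the views involved are mutually independent. If $A\cup B\not\subseteq K$, one group determines the other. In both cases the pair is exact. The two sides of a split of $K$ have a positive joint density, so their meet is constant. They are dependent, so they are not exact. $\square$

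### 6.2 Topological and probabilistic conditions

**Contractibility.** Let $a,b,c$ be independent and uniform on the sphere $S^k$, $k\ge1$. Observe each pair up to a common sign:

$$v_1=\pm(b,c),\qquad v_2=\pm(a,c),\qquad v_3=\pm(a,b).$$

Assumption 2.i holds with $M\cong(S^k)^3/\pm$. The fibers of the projections are points or copies of $S^k$, so they are $(k-1)$-connected. Any two views determine the third. Also $v_1\perp v_2\mid\pm c$, and similarly for the other pairs. Thus all pairs of groups are exact.

However, $(v_3\wedge v_1)\vee(v_3\wedge v_2)\sim(\pm a,\pm b)$ misses one bit of $v_3$, so Eq. 1 fails. No finite connectivity of the fibers can therefore replace Assumption 2.ii.

**Smoothness.** Let $v_1,v_2$ be independent standard Gaussians with distribution function $\Phi$, and let $v_3=\Phi^{-1}\big((\Phi(v_1)+\Phi(v_2))\bmod1\big)$. This is the Chor–Kushilevitz scheme in Gaussian coordinates. Every two-view model exists with Gaussian latent variables and maps that are smooth off a null set, but Eq. 1 fails.

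**Independence.** Take instead $v_3=v_1+v_2$. Every two groups have a linear view-wise invertible model if the latent variables may be dependent, with a positive joint density. No joint smooth model of this kind exists, since Eq. 2 would give $d_{\{1,2,3\}}=-1$. Topology alone therefore does not suffice.

**Null sets and padding.** Let $W\subset\mathbb R^3$ be the contractible open set of Whitehead (1935), which is not homeomorphic to $\mathbb R^3$. Take $s_{123}$ with a smooth positive density on $W$, and independent Gaussians $s_{12},s_{13},s_{23}$ in $\mathbb R^2$. Let each view be the concatenation of its parents.

Since $W\times\mathbb R^2$ is diffeomorphic to $\mathbb R^5$ (Stallings, 1962), the hypothesis of Corollary 5.1 holds. But any surjective submersion equivalent to $v_1\wedge v_2\wedge v_3$ has range diffeomorphic to $W$, by Lemma A.1. So a Euclidean model requires either the null set in conclusion 1 or the padding in conclusion 2.

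## 7 Conclusion

We showed that, for smooth data with contractible conditional supports, the existence of a view-wise invertible PBG-SCM is decided by two-view conditions. One well-defined intersection for each subset of views yields the whole model, its dimensions and its shared blocks. No smaller list of conditions on pairs of groups does so.

**Limitations.** 1. The results concern exact population laws. The compactness argument uses the tails of the distribution, and we give no guarantee for approximately exact pairs. 2. We assume that the projections have constant rank. 3. Models that are only jointly invertible are never least. They may still be identifiable within a restricted class, which we do not study.

# A Appendix

### A.1 Standard facts

We use the following properties of conditional independence.

- **(P1)** A pair is exact iff the projections $\mathbb E[\cdot\mid x]$ and $\mathbb E[\cdot\mid y]$ commute. Their product is then $\mathbb E[\cdot\mid x\wedge y]$.
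- **(P2)** If $z\preceq x$, $z\preceq y$ and $x\perp y\mid z$, then $z\sim x\wedge y$. In particular, two concatenations from an independent family are exact, and their meet is the concatenation of their common members.
- **(P3)** If $x\perp y\mid z$ and $q\preceq y$, then $(x\vee q)\perp y\mid z\vee q$.
- **(P4)** If $x\perp y\mid z\vee q$ and $q\perp y\mid z$, then $(x\vee q)\perp y\mid z$.

We also use the following results from topology.

- **(T1)** A surjective submersion with contractible fibers is a Serre fibration, hence a homotopy equivalence. If all fibers are diffeomorphic to $\mathbb R^m$, it is a smooth fiber bundle (Meigniez, 2002).
- **(T2)** Let $R$ be an equivalence relation on a manifold $\mathcal X$. If $R$ is a closed submanifold of $\mathcal X\times\mathcal X$ whose first projection is a submersion, then $\mathcal X/R$ is a manifold and the quotient map is a submersion (Godement's criterion; see Serre, 1992).
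- **(T3)** If $F$ is a contractible manifold, then $F\times\mathbb R^2$ is diffeomorphic to a Euclidean space. For $\dim F\ge3$ this is due to Stallings (1962). Otherwise $F$ is itself Euclidean.
- **(T4)** Two smooth positive densities of equal mass on a sphere of positive dimension are related by a diffeomorphism. The same holds on $\mathbb R^m$ if they agree outside a fixed compact set. The diffeomorphism can be chosen smoothly in parameters, and equal to the identity when the densities agree (the flow construction of Moser, 1965).
- **(T5)** If $f,h$ are smooth and $h\circ f$ is a closed embedding, then so is $f$. Indeed, closed embeddings are the proper injective immersions.

### A.2 Lemmas for Thm. 1

**Lemma A.1** (*From almost surely to everywhere*). *Let $x:M\to\mathcal X$ be a surjective submersion.*

1. *If a continuous map $\phi$ from $M$ to a metrizable space is almost surely a function of $x$, then $\phi=f\circ x$ everywhere, with $f$ continuous. If $\phi$ is smooth, or a submersion, then so is $f$. In particular, equivalent surjective submersions differ by a diffeomorphism.*
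2. *If $z\preceq x$ are both regular, the induced map $\mathcal X\to\mathcal Z$ has contractible fibers. The conditional laws of $x$ given $z=\zeta$ have jointly smooth positive densities on these fibers, and are weakly continuous in $\zeta$.*

**Proof.** For 1, consider the pairs $(m,m')$ in the manifold $M\times_{\mathcal X}M$ with $\phi(m)\ne\phi(m')$. They form an open set. This set is null, because both projections to $M$ are submersions. Hence it is empty, and local sections of $x$ give the properties of $f$.

For 2, $x$ maps the contractible set $z^{-1}(\zeta)$ onto the fiber over $\zeta$ by a submersion with contractible fibers. So (T1) applies. The conditional density is the quotient of the two smooth marginal densities, and it has mass one on every fiber by Fubini's theorem. Integrals of compactly supported continuous functions are continuous in $\zeta$. Since all masses equal one, this gives weak continuity. $\square$

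**Lemma A.2** (*Smooth intersection*). *If $(x,y)$ is a regular exact pair, then $z=x\wedge y$ is regular, and $\mathcal J_{xy}$ is the fiber product $\mathcal X\times_{\mathcal Z}\mathcal Y$.*

**Proof.** Write $\mathcal J=\mathcal J_{xy}$. Let $P_\xi$ be the law of $y$ given $x=\xi$. By Lemma A.1 it is weakly continuous in $\xi$, and its support is $\mathcal J_\xi=\{\eta:(\xi,\eta)\in\mathcal J\}$. By exactness, $P_x$ is almost surely a function of $y$, hence everywhere a function of $y$. Therefore

$$\mathcal J_\xi\cap\mathcal J_{\xi'}\ne\emptyset\iff P_\xi=P_{\xi'}\iff\mathcal J_\xi=\mathcal J_{\xi'} .$$

These conditions define a closed equivalence relation $R$ on $\mathcal X$.

Let $\xi\mapsto(\xi,\sigma(\xi))$ be a section of $\mathcal J\to\mathcal X$ over an open set $O$. Then

$$R\cap(O\times\mathcal X)=\{(\xi,\xi'):(\xi',\sigma(\xi))\in\mathcal J\}.$$

Since $\mathcal J\to\mathcal Y$ is a submersion, the map $\xi'\mapsto(\xi',\sigma(\xi))$ is transverse to $\mathcal J$ for each fixed $\xi$. So $R$ is a submanifold and its first projection is a submersion. By (T2), $\mathcal Z=\mathcal X/R$ is a manifold.

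Let $z$ be the class of $x$. By the equivalences above, $z$ is also a function of $y$, and $\mathcal J=\mathcal X\times_{\mathcal Z}\mathcal Y$. Since $P_x$ depends only on $z$, (P2) gives $z\sim x\wedge y$.

The fibers $\mathcal X_\zeta$ and $\mathcal Y_\zeta$ over $\zeta\in\mathcal Z$ are fibers of the two projections of $\mathcal J$, so they are contractible. Applying (T1) to $z^{-1}(\zeta)\to\mathcal X_\zeta\times\mathcal Y_\zeta$ shows that $z^{-1}(\zeta)$ is contractible.

Finally, the laws $P_\xi$ define a smooth positive density $\kappa$ along the fibers of $\mathcal Y\to\mathcal Z$, with mass one on each. If $p_y$ is the density of $y$, then $p_y/\kappa$ agrees almost everywhere with the density of $z$. By Lemma A.1 it is everywhere a smooth function of $z$. It therefore equals the fiber integral of $p_y$, and $z$ is regular. $\square$

The next lemma is the Borel–Serre argument in the form we need.

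**Lemma A.3** (*No compact fibers*). *A proper surjective submersion $\psi:E\to S$ from a contractible manifold is a diffeomorphism.*

**Proof.** Lift $\psi$ to the universal cover $\tilde S$. The lift is a proper submersion, so it is a fiber bundle by Ehresmann's theorem. Its fiber $F$ is compact, and is connected because $\tilde S$ is simply connected.

Use homology with coefficients in $\mathbb Z/2$. Let $q=\dim F$, and let $p$ be the top degree in which $H_p(\tilde S)\ne0$. The corner term $H_p(\tilde S)\otimes H_q(F)\ne0$ of the Serre spectral sequence survives, so $H_{p+q}(E)\ne0$. Hence $q=0$, and $\psi$ is a universal covering.

By properness, $\pi_1(S)$ is finite. The fundamental group of a finite-dimensional aspherical complex is torsion-free (Hatcher, 2002, Prop. 2.45). So $\pi_1(S)$ is trivial. $\square$

### A.3 Proof of Thm. 1

**Proof.** Put $a=w\wedge x$, $b=w\wedge y$, $c=x\wedge y$ and $u=w\wedge(x\vee y)$. All four are regular by Lemma A.2. By Lemma A.1, $a$ and $b$ induce submersions on $\mathcal U$, which we denote by the same letters. We show that $\phi=(a,b):\mathcal U\to\mathcal A\times\mathcal B$ is a proper injective immersion. This implies Eq. 1.

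**Step 1. Prove that $\phi$ is proper.**

Let $C_a\subseteq\mathcal A$ and $C_b\subseteq\mathcal B$ be compact. By exactness and Lemma A.1, the law of $x$ given $w=\omega$ is a weakly continuous function of $a(\omega)$. Compact families of laws are tight. So there is a compact $K_x\subseteq\mathcal X$ with

$$\Pr(x\in K_x\mid w=\omega)\ge2/3\qquad\text{whenever }a(\omega)\in C_a .$$

Choose $K_y$ for $C_b$ in the same way.

If $a(\omega)\in C_a$ and $b(\omega)\in C_b$, the fiber $w^{-1}(\omega)$ thus contains a point at which $x\in K_x$ and $y\in K_y$. By Lemma A.1, $u=F(x,y)$ everywhere, with $F$ continuous on the closed set $\mathcal J_{xy}$. Hence

$$u(\omega)\in F\big(\mathcal J_{xy}\cap(K_x\times K_y)\big).$$

Every point of $\mathcal U$ has the form $u(\omega)$. So $\phi^{-1}(C_a\times C_b)$ is a closed subset of a compact set.

**Step 2. Prove that $b$ has constant rank on each fiber of $a$.**

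For a regular variable $t$, let $L_t(m)\subseteq T_m^*M$ be the image of $dt_m^*$. For a regular exact pair $(t,t')$, the map from $M$ to the fiber product of Lemma A.2 is a submersion. Hence $L_{t\wedge t'}=L_t\cap L_{t'}$ at every point. It follows that

$$L_a\cap L_b=L_x\cap L_y\cap L_w=L_c\cap L_b .$$

Let $N(m)\subseteq T^*_{b(m)}\mathcal B$ be the subspace that pulls back to this intersection.

Both $a$ and $b$ factor through the submersion $w$, so the first expression shows that $N(m)$ depends only on $w(m)$. The last expression shows that it depends only on $y(m)$. If $b(m)=b(m')$, Lemma A.2 gives $m''$ with $w(m'')=w(m)$ and $y(m'')=y(m')$. Hence $N(m)$ depends only on $\beta=b(m)$. Write $\Delta(\beta)\subseteq T_\beta\mathcal B$ for its annihilator. Exchanging $x$ and $y$ shows that $\dim N(m)$ also depends only on $a(m)$.

A covector on $\mathcal B$ annihilates $db(\ker da)$ exactly when its pullback lies in $L_a$. Thus

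$$db_e(\ker da_e)=\Delta(b(e))\qquad\text{for all }e\in\mathcal U. \tag{3}$$

Fix a fiber $E$ of $a:\mathcal U\to\mathcal A$, and put $\psi=b|_E$. Then $E$ is contractible by Lemma A.1, $\psi$ is proper by Step 1, and $\psi$ has constant rank $k$ by Eq. 3.

**Step 3. Prove that $\psi(E)$ is a submanifold.**

Fix $e\in E$ and $\beta=\psi(e)$. Choose vector fields $X_1,\dots,X_k$ near $e$ in $\mathcal U$, tangent to the fibers of $a$, whose images under $db_e$ form a basis of $\Delta(\beta)$. Choose a local section $\sigma$ of $b:\mathcal U\to\mathcal B$ with $\sigma(\beta)=e$. By Eq. 3, the smooth vector fields $Y_i=db(X_i\circ\sigma)$ take values in $\Delta$.

By the rank theorem, each $e'\in\psi^{-1}(\beta)$ has a neighborhood in $E$ whose image is a $k$-dimensional submanifold $S_{e'}$. By Eq. 3 its tangent spaces are given by $\Delta$, so every $Y_i$ is tangent to it. Therefore $S_{e'}$ agrees near $\beta$ with the image of

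$$(\tau_1,\dots,\tau_k)\mapsto\exp(\tau_1Y_1)\cdots\exp(\tau_kY_k)(\beta)$$

for small $\tau$. This germ does not depend on $e'$. By properness, finitely many of the chosen neighborhoods cover the preimage of a neighborhood of $\beta$. So $\psi(E)$ is a submanifold near $\beta$.

**Step 4. Conclude.**

The map $\psi:E\to\psi(E)$ is a proper surjective submersion, hence a diffeomorphism by Lemma A.3. Thus $b$ is an injective immersion on every fiber of $a$. So $\phi$ is an injective immersion, and it is proper by Step 1. $\square$

### A.4 Independent complements and proof of Proposition 4.1

**Lemma A.4** (*Independent complement*). *Let $z\preceq x$ be regular and $d=\dim\mathcal X-\dim\mathcal Z$.*

1. *There is a standard Gaussian $s\preceq x$ in $\mathbb R^d$, independent of $z$, such that $(z,s)$ is a diffeomorphism from an open subset of $\mathcal X$ of probability one onto an open subset of $\mathcal Z\times\mathbb R^d$.*
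2. *Let $\epsilon$ be an independent standard Gaussian in $\mathbb R^2$. There is a standard Gaussian $\tilde s\preceq(x,\epsilon)$, independent of $z$, such that $(z,\tilde s):\mathcal X\times\mathbb R^2\to\mathcal Z\times\mathbb R^{d+2}$ is a diffeomorphism.*

**Proof.** For 1, if $d=0$ the fibers are points and there is nothing to prove. Otherwise, cover $\mathcal X$ by countably many relatively compact submersion charts with null boundaries. Remove from each the closures of the earlier ones, and subdivide into dyadic cubes. This covers $\mathcal X$, up to a null set, by disjoint open boxes $Q_k\cong O_k\times(0,1)^d$. Here $O_k\subseteq\mathcal Z$ has null boundary, $z$ is the first projection, and the density extends smoothly to the closure of the box.

Let $m_k(\zeta)=\Pr(Q_k\mid z=\zeta)$, which is smooth off $\partial O_k$. On $Q_k$, let $\rho_1,\dots,\rho_d$ be the successive conditional distribution functions of the fiber coordinates, given $z$ and $Q_k$ (Rosenblatt, 1952). Remove the points over $\bigcup_{l<k}\partial O_l$, and set

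$$s=\Big(\sum_{l<k}m_l(z)+m_k(z)\rho_1,\ \rho_2,\dots,\rho_d\Big).$$

Then $(z,s)$ is an injective local diffeomorphism. Since $\sum_km_k(z)=1$ almost surely, $s$ is uniform on the cube given $z$. Apply $\Phi^{-1}$ to each coordinate.

For 2, by (T3) and (T1), $\mathcal X\times\mathbb R^2\to\mathcal Z$ is a bundle with fiber $\mathbb R^m$, where $m=d+2$. We use this part only under Assumption 2, and assume here that $M$ is contractible. Then $\mathcal Z$ is contractible by (T1), so the bundle is trivial. We obtain a smooth family $p_\zeta$ of positive probability densities on $\mathbb R^m$, and transform it in three stages, each smooth in $\zeta$.

- Take a bump function $0\le\chi\le1$ equal to one near the origin. By (T4), transform $p_\zeta$ into $(1-\chi)p_\zeta+c(\zeta)\chi$, where $c(\zeta)=\int\chi p_\zeta/\int\chi$.
- Apply (T4) on each sphere centered at the origin, making the density radial. This map is the identity near the origin.
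- Apply the monotone radial map that matches the masses of balls with their Gaussian masses.

The last map is a diffeomorphism at the origin as well. Indeed, the $m$-th root of the mass of a small ball of radius $r$ is a positive multiple of $r$ for our density, and is $r\,h(r^2)$ for the Gaussian, with $h$ smooth and positive. $\square$

**Proof of Proposition 4.1.** For $1\Rightarrow2$, Lemma A.4.1 applied to $x\preceq x\vee y$ gives a basis model with shared variable $x$, and likewise one with shared variable $y$. So the variable $z$ in 1 satisfies $z\preceq x$ and $z\preceq y$. Also $x\perp y\mid z$, and (P2) applies.

For $2\Rightarrow3$, $z=x\wedge y$ is regular by Lemma A.2. Take complements $s_1,s_2$ of $z$ in $x,y$. Each is independent of $z$, and they are independent given $z$. So the three variables are mutually independent.

For $3\Rightarrow1$, any basis model $(s_1',z',s_2')$ satisfies, by (P2),

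$$z\sim x\wedge y\preceq(z'\vee s_1')\wedge(z'\vee s_2')\sim z' .\qquad\square$$

### A.5 Proof of Thm. 2

**Proof.** The implication (c)$\Rightarrow$(b) follows from (P2), and (b)$\Rightarrow$(a) is immediate.

**Step 1. Prove that (a) implies (b).**

For disjoint nonempty $D,E$, put $z_{D,E}=\bigvee_{i\in D,\,j\in E}(v_i\wedge v_j)$. This is a common subvariable of $v_D$ and $v_E$. We prove

$$v_D\perp v_E\mid z_{D,E} \tag{4}$$

by induction on the size of $K=D\cup E$. By (P2), Eq. 4 says that the pair is exact with meet $z_{D,E}$. For $|K|=2$ this is (a).

Let $|K|\ge3$, and let $K=A\sqcup B$ be the split given by (a), with $|B|\ge2$. Write $B=B_1\sqcup B_2$ with both parts nonempty. By Assumption 2 and induction, $(x,y,w)=(v_{B_1},v_{B_2},v_A)$ satisfies Assumption 1. Thm. 1 gives

$$v_A\wedge v_B\sim z_{A,B_1}\vee z_{A,B_2}=z_{A,B}.$$

So Eq. 4 holds for this split.

Now suppose it holds for a split $(D,E\cup\{i\})$ of $K$, with $D,E$ nonempty. Put $z'=z_{D\cup\{i\},E}$. Both $z_{D,\{i\}}$ and $z_{\{i\},E}$ are functions of $v_i$, so (P3) gives $v_D\perp v_E\mid z'\vee v_i$. By induction $v_i\perp v_E\mid z_{\{i\},E}$. Since $z_{D,E}\preceq v_E$, (P3) gives $v_i\perp v_E\mid z'$. By (P4), Eq. 4 holds for $(D\cup\{i\},E)$.

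Such moves connect all splits of $K$. Indeed, one side can be shrunk to a singleton, and singletons are connected through $\{i\}\to\{i,j\}\to\{j\}$. This completes the induction.

Nested groups are trivially exact. For other overlapping groups $A,B$, apply (P3) to the exact pair $(v_{B\setminus A},v_A)$ with $q=v_{A\cap B}$, and then (P2).

**Step 2. Prove that (b) gives a distributive lattice of regular variables.**

Let $\Lambda$ be the set of finite meets of groups, up to equivalence. By (P1), any two members of $\Lambda$ are exact. Consider

$$p=v_{A_1}\wedge\dots\wedge v_{A_l},\qquad q=v_{B_1}\wedge\dots\wedge v_{B_{l'}} .$$

We prove by induction on $l+l'$ that $p$ and $q$ are regular, form a regular pair, and satisfy

$$p\vee q\sim\bigwedge_{i,k}v_{A_i\cup B_k}. \tag{5}$$

For $l=l'=1$ this follows from Assumption 2 and (T5). Otherwise we may assume $l\ge2$. Write $p=x\wedge y$, where $y=v_{A_l}$ and $x$ is the meet of the other $l-1$ groups.

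The induction hypothesis applies to $(x,y)$, $(x,q)$ and $(y,q)$. It shows that $x\vee y$ is a meet of $l-1$ groups, so it also applies to $(x\vee y,q)$. Hence $(x,y,q)$ is a regular variable whose range is a closed submanifold of $\mathcal X\times\mathcal Y\times\mathcal Q$.

Put $r=x\vee q$. By (T5), $(r,y)$ and $(r,y\vee q)$ are regular pairs. Their members lie in $\Lambda$, so they are exact. By Lemma A.2, the variables $p$, $u=y\wedge r$ and $r\wedge(y\vee q)$ are regular.

Apply Thm. 1 to the triple $(x,q,y)$. It shows that $(p,\,y\wedge q)$ is a closed embedding of $\mathcal U$. From $y\perp r\mid u$ and $q\preceq r$, (P3) and (P2) now give

$$r\wedge(y\vee q)\ \sim\ u\vee q\ \sim\ p\vee q .$$

Together with the induction hypothesis, this proves Eq. 5.

It remains to show that $(p,q)$ is a regular pair. Let $\mathcal I$ be the range of $(u,q)$. The range of $(y,r)$ is $\mathcal Y\times_{\mathcal U}\mathcal R$, and $q$ is a function of $r$. Hence $\mathcal J_{yq}$ is the full preimage of $\mathcal I$ under the surjective submersion $\mathcal Y\times\mathcal Q\to\mathcal U\times\mathcal Q$. Since $\mathcal J_{yq}$ is a closed submanifold, so is $\mathcal I$, and $\mathcal J_{yq}\to\mathcal I$ is a submersion.

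Thus $(u,q):M\to\mathcal I$ is a surjective submersion equivalent to the regular variable $r\wedge(y\vee q)$. It is regular by Lemma A.1. Finally, $(p,\,y\wedge q,\,q)$ is a closed embedding of $\mathcal I$ that factors smoothly through $(p,q)$. By (T5), $(p,q)$ is a closed embedding of $\mathcal I$, which completes the induction.

By Eq. 5, $\Lambda$ is closed under joins, and joins distribute over meets. So $\Lambda$ is a distributive lattice.

**Step 3. Construct the latent variables.**

Put

$$t_A=\bigwedge_{j\in A}v_j,\qquad t_A^-=\bigvee_{B\supsetneq A}t_B ,$$

with $t^-_{[n]}$ constant. These are regular by Step 2 and the contractibility of $M$. Let $s_A$ be the complement of $t_A^-$ in $t_A$ from Lemma A.4.1, and let $d'_A$ be its dimension.

Let $\Gamma$ be a family of nonempty subsets that is closed under taking supersets, and put $t_\Gamma=\bigvee_{A\in\Gamma}t_A$. We claim that the $(s_A)_{A\in\Gamma}$ are independent, and form a coordinate system on an open subset of $\mathcal T_\Gamma$ of probability one.

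The empty family is trivial. Otherwise, take a minimal $A\in\Gamma$ and put $\Gamma'=\Gamma\setminus\{A\}$. No member of $\Gamma'$ is contained in $A$, and all proper supersets of $A$ lie in $\Gamma'$. Distributivity therefore gives

$$t_A\wedge t_{\Gamma'}\sim\bigvee_{B\in\Gamma'}t_{A\cup B}\sim t_A^- .$$

By exactness $t_A\perp t_{\Gamma'}\mid t_A^-$. As $s_A$ is independent of $t_A^-$, it is independent of $t_{\Gamma'}$. By Lemma A.2,

$$\mathcal T_\Gamma=\mathcal T_A\times_{\mathcal T_A^-}\mathcal T_{\Gamma'} . \tag{6}$$

So $(s_A,t_{\Gamma'})$ maps an open subset of $\mathcal T_\Gamma$ of probability one diffeomorphically onto an open subset of $\mathbb R^{d'_A}\times\mathcal T_{\Gamma'}$. The claim follows by induction.

For $\Gamma=\{A:A\cap K\ne\emptyset\}$ we have $t_\Gamma\sim v_K$. The cases $K=\{j\}$ and $K=[n]$ give (c). In general $\dim\mathcal V_K=\sum_{A\cap K\ne\emptyset}d'_A$, and Möbius inversion gives $d'_A=d_A$. This proves conclusion 1.

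For conclusion 2, take $\tilde s_A$ from Lemma A.4.2 with $\epsilon=\epsilon_A$. By Eq. 6, $(\tilde s_A,t_{\Gamma'})$ is a global diffeomorphism from $\mathcal T_\Gamma\times\mathbb R^2$ onto $\mathbb R^{d_A+2}\times\mathcal T_{\Gamma'}$. Also $\tilde s_A$ is independent of $(t_{\Gamma'},(\epsilon_B)_{B\in\Gamma'})$. The same induction applies.

**Step 4. Prove that least models and view-wise invertible models coincide.**

For any PBG-SCM $s'$, (P2) gives

$$\bigwedge_{j\in A}v_j\ \preceq\ \bigwedge_{j\in A}s'_{\supseteq\{j\}}\ \sim\ s'_{\supseteq A},$$

with equivalence when $s'$ is view-wise invertible. So such a model is least and has the stated blocks.

Conversely, fix $j$. Let $s'_{[n]}=v_j$, let $s'_{[n]\setminus\{j\}}$ be a complement of $v_j$ in $v$ from Lemma A.4.1, and let all other latent variables be constant. This is a PBG-SCM with $s'_{\supseteq\{j\}}\sim v_j$. Hence a least model $s$ satisfies $s_{\supseteq\{j\}}\preceq v_j$ for every $j$, and is view-wise invertible. $\square$

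### A.6 Proof of Corollary 5.1

**Proof.** For a nonempty proper subset $A$, consider the model of the pair $(v_A,v_{[n]\setminus A})$. Since $g_1,g_2$ are closed embeddings, their joint map identifies $M$ with the Euclidean space of $(s_1,z,s_2)$. In these coordinates, $M\to\mathcal V_A$ is the projection onto $(s_1,z)$, and the density is a smooth positive product. So Assumption 2 holds. Every pair of disjoint groups is exact by (P2), so Thm. 2 applies. $\square$
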